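\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\RH}{\mathcal{RH}_\infty}

\begin{document}

\title{A Short Proof of the Diversity and Interaction Quality Condition for Synchronization of a Heterogeneous Multi-Agent System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof of a synchronization theorem of Mao, Wang, Chen and Qiu is presented. The theorem concerns discrete-time agents on a directed graph with a spanning tree. Each agent is the sum of a linear part, with common simple poles on the unit circle and nonsingular residues, and a causal nonlinear part with finite $\ell_2$ gain. One low-gain controller per strongly connected component synchronizes the outputs if, in each component and at each pole, the diversity of the residues and the essential phase of the Laplacian block add up to less than $\pi/2$. The original proof builds a gain-dependent Lyapunov matrix on the disagreement subspace and applies the bounded real lemma. We replace this construction by a lower bound on the sum of two complex numbers. The bound holds for singular Laplacian blocks, so a single argument covers all components and any number of modes. The proof uses no theorem from phase theory. It also gives an explicit range of admissible gains, which is sharp for identical integrators on an undirected graph.
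\end{abstract}

\section{Introduction}

Agreement through local interaction is a basic task in distributed computation, opinion dynamics and vehicle coordination. For agents that average the values of their neighbours \cite{degroot}, the deciding property of the graph is the presence of a spanning tree \cite{ren}. When the agents differ from each other and have to share a few controllers, connectivity is no longer enough, and one needs to know how much difference a given graph can tolerate.

Matrix phases \cite{phases,semi} give a quantitative answer. Wang, Chen and Qiu \cite{wang} used a small phase theorem to synchronize continuous-time linear time-invariant (LTI) agents. Discrete-time LTI agents under a uniform controller were treated in \cite{ecc}. Mao, Wang, Chen and Qiu \cite{mao} then allowed the stable part of each agent to be nonlinear. They measured the diversity of the agents by how well the residues at the common unit-circle poles can be aligned in phase, and the interaction quality by the essential phases of the diagonal blocks of the Laplacian. Their main theorem states that component-wise controllers suffice when the two angles add up to less than $\pi/2$. The related problem of clustering matrices by phase alignment is studied in \cite{wu}.

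To our knowledge, the only proof of this theorem is the one in \cite{mao}. It projects the root component onto its disagreement subspace and decouples a realization of the loop by a Sylvester equation. It then locates eigenvalues by a theorem on the phases of matrix products, solves a Lyapunov equation for each mode, and joins the solutions by gain-dependent cross terms. The resulting matrix is inserted into the bounded real lemma, after which the small gain theorem applies. The computation is displayed for one pair of complex modes. The other components require a similar analysis and the internal model principle.

In this paper, we prove the whole theorem from the identity
\begin{equation}\label{eq:identity}
(H\xi)^*(I+sMH)\xi=\overline{\xi^*H\xi}+s\,(H\xi)^*M(H\xi).
\end{equation}
Here $H$ collects the aligned residues, $M$ is a scaled Laplacian block, and $\mathrm{Re}\,s\geq0$. The phase condition keeps the two terms on the right from pointing in opposite directions, so $I+sMH$ is bounded below uniformly in $s$. At every point outside the unit disk, the return difference of the linear loop has this form up to an error proportional to the controller gain. Stability of the linear loop and the norm bound needed for the nonlinear part therefore follow together. No projection, eigenvalue estimate or matrix equation is involved, and roots and followers are treated alike.

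Several ingredients are borrowed. The controller structure, the diagonal scaling, the ordering of the components and the final use of the small gain argument \cite{zames} come from \cite{mao}. Isolating one pole at a time in the frequency domain is a standard method in low-gain regulation \cite{logemann,hamalainen,rebarber}; the closest such work is the discrete-time analysis of Ke, Logemann and Rebarber \cite{ke}. Those results concern linear plants and require certain eigenvalues to lie in an open half plane, which a singular Laplacian violates. Our estimate of \eqref{eq:identity} is a quantitative case of the matrix small phase theorem \cite{phases,semi}; see \cite{chen} for a nonlinear counterpart. What we add is the observation that this estimate, applied to the unreduced Laplacian block, replaces the entire state-space analysis.

Section~\ref{sec:pre} collects facts on graphs and signals, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:phase} recalls diversity and essential phase and proves the matrix lemmas. Section~\ref{sec:design} gives the theorem and the gain bound, Section~\ref{sec:example} tests the bound on an example, and Section~\ref{sec:conclusion} concludes. The theorem is proved in the Appendix.

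We write $\bar A$ for the entrywise conjugate of a matrix $A$ and $A^*$ for its conjugate transpose. The Hermitian matrices $\mathrm{Re}(A)$ and $\mathrm{Im}(A)$ are defined by $A=\mathrm{Re}(A)+\sqrt{-1}\,\mathrm{Im}(A)$. The Euclidean norm and its induced norm are $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\otimes$ is the Kronecker product. The set $\RH$ consists of the proper real rational matrices with all poles in the open unit disk, and $\|K\|_\infty=\sup_{|z|>1}\|K(z)\|$.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theory}

Take a directed graph on the nodes $1,\dots,n$. Let $a_{ik}>0$ if there is an edge from $k$ to $i$, and $a_{ik}=0$ otherwise. The Laplacian $L$ is defined by $(Lx)_i=\sum_k a_{ik}(x_i-x_k)$. Throughout, the graph has a spanning tree: some node, called a root, has a path to every other node. Order the strongly connected components $\mathcal P_1,\dots,\mathcal P_\mu$ so that no edge leads from a later component to an earlier one. Then $\mathcal P_1$ is the set of roots, and $L=[L_{jk}]$ is block lower triangular. The following fact is standard.

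\begin{lemma}\label{lem:graph}
The kernel of $L$ is spanned by $\mathbf 1$, and $L_{jj}$ is nonsingular for $j\geq2$.
\end{lemma}

\begin{proof}
Suppose that $x$ is real and that $Lx$ vanishes at every node where $x$ is maximal. Then $x$ is maximal at all in-neighbours of these nodes and, going backwards along paths, at every root. If $Lx=0$, this applies to both $x$ and $-x$, so $x$ is constant. If $L_{jj}$ is singular, take a real null vector with a positive entry and extend it by zeros to a vector $x$. All maximal nodes lie in $\mathcal P_j$, where $Lx$ vanishes. Hence $\mathcal P_j$ contains a root, and $j=1$.
\end{proof}

\subsection{Nonlinear systems and stability}

Signals are vector sequences indexed by $t=0,1,\dots$. Put $\|u\|_T^2=\sum_{t=0}^T\|u(t)\|^2$ and $\|u\|_{\ell_2}=\sup_T\|u\|_T$, and let $\ell_2$ be the space of signals for which the latter is finite. A proper rational matrix, stable or not, acts on all signals by causal convolution, and products act by composition. Parseval's identity and causality give $\|Ku\|_T\leq\|K\|_\infty\|u\|_T$ for $K\in\RH$.

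A causal, possibly nonlinear, operator $\bm\Delta$ is stable with gain at most $\delta\geq0$ if, for some constant $\sigma$,
\begin{equation}\label{eq:gain}
\|\bm\Delta u\|_T\leq\delta\|u\|_T+\sigma\quad\text{for all $u$ and $T$.}
\end{equation}
By causality, the stable systems of \cite{mao} satisfy \eqref{eq:gain} with $\sigma=0$. The offset $\sigma$ leaves room for a nonzero initial state.

\section{Problem formulation}\label{sec:problem}

Let $\Lambda$ be a nonempty finite subset of the unit circle that is closed under conjugation. Agent $i$ has input $u_i(t)\in\mathbb R^m$ and output $y_i(t)\in\mathbb R^m$, related by
\begin{equation}\label{eq:agent}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\quad y_i=E_ix_i+\bm\Delta_iu_i .
\end{equation}
As in \cite{mao}, the real triple $(A_i,B_i,E_i)$ is controllable and observable, $A_i$ is diagonalizable with spectrum $\Lambda$, each eigenvalue has multiplicity $m$, and $\bm\Delta_i$ is stable, with gain at most $\delta_i$. The linear part has the transfer matrix
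\[
G_i(z)=\sum_{\lambda\in\Lambda}\frac{N_{\lambda i}}{z-\lambda},\qquad N_{\bar\lambda i}=\overline{N_{\lambda i}}.
\]
In an eigenbasis of $A_i$, the residue $N_{\lambda i}$ is the product of an $m\times m$ block of $E_i$ and an $m\times m$ block of $B_i$. Observability and controllability make these blocks nonsingular, so $N_{\lambda i}$ is nonsingular.

The agents are coupled through controllers $C_i\in\RH$:
\begin{equation}\label{eq:protocol}
u_i=w_i-C_ie_i,\qquad e_i=\sum_k a_{ik}(y_i-y_k).
\end{equation}
In \cite{mao}, initial conditions are represented by the bias $w_i$, and the input space is $\ell_2$. We allow arbitrary $w_i\in\ell_2$ together with arbitrary states $x_i(0)$. The free response of a stable controller is absorbed in $w_i$.

\begin{problem}\label{prob}
Find controllers $C_i$ such that, for all initial states and all $w_i\in\ell_2$, the network \eqref{eq:agent}, \eqref{eq:protocol} has a unique solution and $y_i(t)-y_k(t)\to0$ for all $i,k$.
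\end{problem}

If the controllers are strictly proper, the inputs at time $t$ depend only on earlier outputs, so a unique solution exists by recursion. The controllers that we construct are of this kind. A controller with direct feedthrough may form an algebraic loop with $\bm\Delta_i$, and in that case our conclusions apply to every solution.

\section{Matrix diversity and network symmetry}\label{sec:phase}

\subsection{Matrix phases}

For $\alpha\in[0,\pi/2)$, the phases of a square matrix $A$ lie in $[-\alpha,\alpha]$, written $\Phi(A)\subset[-\alpha,\alpha]$, if
\[
|\angle\,\xi^*A\xi|\leq\alpha\quad\text{whenever }\xi^*A\xi\neq0 .
\]
The values $\xi^*A\xi$ then lie in a convex cone that is symmetric about the real axis. The property is therefore preserved by sums, by entrywise conjugation, and by forming block diagonal matrices. It also passes from $A$ to $A\otimes I$, which is block diagonal after a permutation of coordinates.

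\begin{lemma}\label{lem:accretive}
If $H$ is nonsingular and $\Phi(H)\subset[-\alpha,\alpha]$ with $\alpha<\pi/2$, then $\mathrm{Re}(H)$ is positive definite.
\end{lemma}

\begin{proof}
Both $\mathrm{Re}(H)$ and $\tan\alpha\,\mathrm{Re}(H)+\mathrm{Im}(H)$ are positive semidefinite. If $\xi^*\mathrm{Re}(H)\xi=0$, then $\xi^*H\xi=0$ because $\alpha<\pi/2$. The quadratic forms of both matrices then vanish at $\xi$, so both matrices annihilate $\xi$. Thus $H\xi=0$ and $\xi=0$.
\end{proof}

The next lemma is the key estimate. The matrix $M$ in it may be singular.

\begin{lemma}\label{lem:key}
Let $\Phi(H)\subset[-\alpha,\alpha]$ and $\Phi(M)\subset[-\beta,\beta]$ with $\alpha+\beta<\pi/2$. Let $\mathrm{Re}(H)\geq h_-I$ and $\|H\|\leq h_+$, where $h_\pm>0$. Then, for every vector $\xi$ and every $s$ with $\mathrm{Re}\,s\geq0$,
\[
\|(I+sMH)\xi\|\geq\frac{h_-}{h_+}\cos(\alpha+\beta)\,\|\xi\|.
\]
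\end{lemma}

\begin{proof}
Let $\xi\neq0$, put $\theta=\alpha+\beta$, and call the two terms on the right of \eqref{eq:identity} $p$ and $q$. We have $|\angle p|\leq\alpha$, and either $q=0$ or $|\angle q|\leq\pi/2+\beta$. The angle between $p$ and a nonzero $q$ is thus at most $\pi/2+\theta$, and so
\[
|p+q|^2\geq|p|^2-2|p||q|\sin\theta+|q|^2\geq|p|^2\cos^2\theta .
\]
Now $|p|\geq h_-\|\xi\|^2$, while \eqref{eq:identity} and the Cauchy--Schwarz inequality give $|p+q|\leq h_+\|\xi\|\,\|(I+sMH)\xi\|$.
\end{proof}

\subsection{Simultaneous alignment and matrix diversity}

For nonsingular matrices, the definitions of \cite{mao} read as follows.

\begin{definition}
A finite set $\mathcal N$ of nonsingular $m\times m$ matrices is simultaneously $\alpha$-alignable if there is a nonsingular complex matrix $X$ with $\Phi(NX)\subset[-\alpha,\alpha]$ for all $N\in\mathcal N$. The diversity $\dv(\mathcal N)$ is the infimum of such $\alpha\in[0,\pi/2)$, or $\pi/2$ if there is none.
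\end{definition}

For a set $\mathcal S$ of agents, let $\mathcal N_\lambda(\mathcal S)=\{N_{\lambda i}:i\in\mathcal S\}$. One real filter can align these sets at all modes at once.

\begin{lemma}\label{lem:interp}
Let $\dv(\mathcal N_\lambda(\mathcal S))<\alpha<\pi/2$ for all $\lambda\in\Lambda$. Then there is a strictly proper $K\in\RH$ such that $\bar\lambda N_{\lambda i}K(\lambda)$ is nonsingular, with phases in $[-\alpha,\alpha]$, for all $\lambda\in\Lambda$ and $i\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $X_\lambda$ align $\mathcal N_\lambda(\mathcal S)$ within $\alpha$, and set $Y_\lambda=X_\lambda+\overline{X_{\bar\lambda}}$. Both terms of
\[
N_{\lambda i}Y_\lambda=N_{\lambda i}X_\lambda+\overline{N_{\bar\lambda i}X_{\bar\lambda}}
\]
have phases in $[-\alpha,\alpha]$ and, by Lemma~\ref{lem:accretive}, a positive definite real part. The sum inherits both properties and is thus nonsingular. Let $Q$ be the unique matrix polynomial of degree less than $|\Lambda|$ with $Q(\bar\lambda)=\lambda^2Y_\lambda$ for $\lambda\in\Lambda$. Since $Y_{\bar\lambda}=\overline{Y_\lambda}$, its coefficients are real. Then $K(z)=z^{-1}Q(z^{-1})$ satisfies $K(\lambda)=\lambda Y_\lambda$.
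\end{proof}

\subsection{Network symmetry}

The essential phase $\phi_\ess(L_{jj})$ is the infimum of the largest phase of $D^{-1}L_{jj}D$ over positive diagonal matrices $D$ for which the phases are defined \cite{semi,mao}. We set $\phi_\ess(0)=0$. The phase interval of a real matrix is symmetric, so $\phi_\ess(L_{jj})<\beta<\pi/2$ means that some such $D$ satisfies
\begin{equation}\label{eq:scaling}
\Phi(D^{-1}L_{jj}D)\subset[-\beta,\beta].
\end{equation}
Nothing else about essential phases will be used.

\section{Synchronization controller design}\label{sec:design}

\subsection{Synchronization under component-wise controllers}

Given $K_1,\dots,K_n\in\RH$, one for each agent, let
\[
H_{\lambda i}=\bar\lambda N_{\lambda i}K_i(\lambda).
\]
Call the family $(K_i)$ \emph{aligned} if for each component $\mathcal P_j$ there is an angle $\alpha_j<\pi/2-\phi_\ess(L_{jj})$ such that $H_{\lambda i}$ is nonsingular and $\Phi(H_{\lambda i})\subset[-\alpha_j,\alpha_j]$ for all $\lambda\in\Lambda$ and $i\in\mathcal P_j$. For a family that is constant on each component, this is the interpolation condition of \cite{mao}: the value at $\lambda$ is $\lambda$ times an aligning matrix.

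The following is \cite[Theorem~1]{mao} together with its controller design. It is proved in the Appendix.

\begin{theorem}\label{thm:main}
Let the agents be as in Section~\ref{sec:problem} and let the graph have a spanning tree. If
\begin{equation}\label{eq:condition}
\dv(\mathcal N_\lambda(\mathcal P_j))+\phi_\ess(L_{jj})<\frac\pi2
\end{equation}
for all $\lambda\in\Lambda$ and $j=1,\dots,\mu$, then one controller per component suffices to solve Problem~\ref{prob}. More precisely:
\begin{enumerate}
\item[(a)] Under \eqref{eq:condition}, there is a strictly proper aligned family that is constant on each component.
\item[(b)] For every aligned family there are $\epsilon_j^*>0$, given by \eqref{eq:eps} below, with the following property. If $C_i=\epsilon_jK_i$ for $i\in\mathcal P_j$, where $0<\epsilon_j<\epsilon_j^*$, then every solution of \eqref{eq:agent}, \eqref{eq:protocol} with all $w_i\in\ell_2$ satisfies $y_i-y_k\in\ell_2$ for all $i,k$.
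\end{enumerate}
\end{theorem}

Conjugation preserves diversity, so it is enough to check \eqref{eq:condition} at one mode of each conjugate pair, as in \cite{mao}. The design of \cite{mao} is the case of a common gain $\epsilon<\min_j\epsilon_j^*$. For a single leader, both terms of \eqref{eq:condition} vanish at $j=1$, so only the followers are constrained.

To define $\epsilon_j^*$, fix $j$ and write $\alpha=\alpha_j$. Choose $\beta<\pi/2-\alpha$ and $D$ satisfying \eqref{eq:scaling}, and put $M=(D^{-1}L_{jj}D)\otimes I_m$. Below, $i$ ranges over $\mathcal P_j$ and $\lambda$ over $\Lambda$. By Lemma~\ref{lem:accretive}, there are $h_\pm>0$ with $\mathrm{Re}(H_{\lambda i})\geq h_-I$ and $\|H_{\lambda i}\|\leq h_+$. Let $U_\lambda$ be the set of $z$ with $|z|>1$ for which $\lambda$ is a nearest point of $\Lambda$, and let
\[
s_\lambda(z)=\frac{z+\lambda}{2(z-\lambda)}.
\]
Define
\begin{gather*}
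c=\frac{h_-}{h_+}\cos(\alpha+\beta),\quad \delta=\max_i\delta_i,\quad\kappa=\max_i\|K_i\|_\infty,\\
\rho=\max_{i,\lambda}\ \sup_{z\in U_\lambda}\|G_i(z)K_i(z)-s_\lambda(z)H_{\lambda i}\|.
\end{gather*}
The number $\rho$ is finite. Indeed, both terms of the difference have a simple pole at $\lambda$ with residue $\lambda H_{\lambda i}$, so the difference is a proper rational matrix without poles in the closure of $U_\lambda$. Its value at infinity is $-H_{\lambda i}/2$, so also $\rho>0$. The gain bound is
\begin{equation}\label{eq:eps}
\epsilon_j^*=\frac{c}{\|M\|\,(\rho+\delta\kappa)},
\end{equation}
read as $+\infty$ when $M=0$.

\begin{remark}
The bound \eqref{eq:eps} involves only $L_{jj}$ and the agents and filters of $\mathcal P_j$. The components can therefore be tuned independently.
\end{remark}

\subsection{Synchronization under other controller architectures}

Part (b) does not depend on which agents share a controller. This gives the following consequence.

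\begin{corollary}\label{cor:groups}
Let the agents and the graph be as in Theorem~\ref{thm:main}, and partition the agents into groups. Suppose that
\[
\dv(\mathcal N_\lambda(\mathcal S))+\phi_\ess(L_{jj})<\frac\pi2
\]
for every $\lambda\in\Lambda$, every group $\mathcal S$, and every component $\mathcal P_j$ that meets $\mathcal S$. Then one controller per group suffices to solve Problem~\ref{prob}.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:interp} to each group $\mathcal S$, with an angle slightly above $\max_\lambda\dv(\mathcal N_\lambda(\mathcal S))$. The resulting family is strictly proper and aligned. Now use Theorem~\ref{thm:main}(b) with a common gain.
\end{proof}

A single group gives the uniform controller of \cite[Theorem~2]{mao}. Taking the intersections of components and clusters as groups gives \cite[Theorem~3]{mao}.

\section{Example}\label{sec:example}

Take $n\geq2$ scalar agents with $G_i(z)=1/(z-1)$ on a connected undirected graph. Let each $\bm\Delta_i$ have gain at most $\delta$, and let $K_i=1$. We may choose $\alpha=\beta=0$ and $D=I$, so that $c=\kappa=1$. Since $G_i-s_1=-1/2$, we have $\rho=1/2$, and \eqref{eq:eps} becomes
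\[
\epsilon^*=\frac{2}{(1+2\delta)\|L\|}.
\]

This bound cannot be increased for any $\delta\geq0$. Let $\bm\Delta_i=\delta z^{-1}$ and $w_i=0$, and let the stacked initial state be an eigenvector $v$ of $L$ for the eigenvalue $\|L\|$. The stacked output has the $z$-transform
\[
\frac{z^2}{z(z-1)+\epsilon\|L\|\,(z+\delta(z-1))}\,v .
\]
At $\epsilon=\epsilon^*$ it has a pole at $z=-1$. Since $v$ is orthogonal to $\mathbf 1$, the outputs do not synchronize. For $\delta=0$ we recover the classical step size limit $2/\|L\|$ of linear averaging \cite{xiao}.

\section{Conclusion}\label{sec:conclusion}

In this paper, the sufficient condition of \cite{mao} was derived from one elementary inequality. The threshold $\pi/2$ has a direct explanation: the agents contribute an angle $\alpha$, the graph an angle $\beta$ and a persistent pole an angle $\pi/2$, while cancellation in \eqref{eq:identity} requires a total of $\pi$. The same argument covers the uniform and the component-cluster architectures and gives an explicit gain bound. The necessity of the condition, a question raised in \cite{mao}, is not addressed here.

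\appendices
\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For (a), apply Lemma~\ref{lem:interp} to each $\mathcal P_j$, with $\alpha_j$ strictly between $\max_\lambda\dv(\mathcal N_\lambda(\mathcal P_j))$ and $\pi/2-\phi_\ess(L_{jj})$. Strictly proper controllers give a unique solution, and signals in $\ell_2$ tend to zero. Hence (a) and (b) together solve Problem~\ref{prob}, and it remains to prove (b).

Let $\chi(z)=\prod_{\lambda\in\Lambda}(1-\lambda z^{-1})$, and let $\mathcal Y$ be the class of signals $g$, of any dimension, with $\chi g\in\ell_2$. This class is closed under sums and under multiplication by constant matrices, and it contains $\ell_2$. It contains $G_iu$ for $u\in\ell_2$, because $\chi G_i$ is a polynomial in $z^{-1}$. It also contains the free response $f_i(t)=E_iA_i^tx_i(0)$, because $\prod_\lambda(A_i-\lambda I)=0$ makes $\chi f_i$ finitely supported.

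Fix a solution. We show by induction on $j$ that
\begin{equation}\label{eq:claim}
e_i\in\ell_2\quad\text{and}\quad y_i\in\mathcal Y\qquad\text{for all }i\in\mathcal P_j .
\end{equation}
Assume \eqref{eq:claim} for the earlier components, and write $\epsilon=\epsilon_j$. Stack the signals of $\mathcal P_j$ into $u,w,y,e,f$, and let $G,K,\bm\Delta,H_\lambda$ be the corresponding block diagonal operators and matrices. Since $L$ is block lower triangular,
\[
e=(L_{jj}\otimes I_m)(y+r)\quad\text{for some }r\in\mathcal Y .
\]
Indeed, $r=0$ if $j=1$. If $j\geq2$, then $L_{jj}$ is nonsingular by Lemma~\ref{lem:graph}, and $r$ is a constant matrix times the outputs of the earlier components.

Multiply all these signals by $D^{-1}\otimes I_m$, keeping their names. This replaces $L_{jj}\otimes I_m$ by $M$ and leaves $G$ and $K$ unchanged. It replaces $\bm\Delta_i$ by $u_i\mapsto d_i^{-1}\bm\Delta_i(d_iu_i)$, where $d_i$ is the corresponding entry of $D$, so the gain of $\bm\Delta$ is still at most $\delta$. Substituting $y=Gu+f+\bm\Delta u$ and $u=w-\epsilon Ke$ into $e=M(y+r)$ gives
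\begin{equation}\label{eq:loop}
(I+\epsilon MGK)e=Mg+M\bm\Delta u,
\end{equation}
where $g=Gw+f+r\in\mathcal Y$.

\emph{Step 1: The linear loop has a stable inverse.}
Let $|z|>1$ and choose $\lambda$ with $z\in U_\lambda$. Then
\[
\mathrm{Re}\,s_\lambda(z)=\frac{|z|^2-1}{2|z-\lambda|^2}>0,
\]
and $G(z)K(z)$ is within $\rho$ of $s_\lambda(z)H_\lambda$ in norm. Lemma~\ref{lem:key} and the triangle inequality give, for every $\xi$,
\[
\|(I+\epsilon MG(z)K(z))\xi\|\geq(c-\epsilon\rho\|M\|)\,\|\xi\|.
\]
The constant on the right is positive by \eqref{eq:eps}. Hence the real rational matrix $S=(I+\epsilon MGK)^{-1}$ exists and is bounded on $|z|>1$. It has therefore no pole in $|z|\geq1$ or at infinity, so
\[
S\in\RH,\qquad\|S\|_\infty\leq\gamma:=\frac1{c-\epsilon\rho\|M\|}.
\]

\emph{Step 2: The persistent modes are cancelled.}
Multiply the identity $S+\epsilon SMGK=I$ by $z-\lambda$ and let $z\to\lambda$. This gives $\epsilon\lambda S(\lambda)MH_\lambda=0$. Since $H_\lambda$ is nonsingular, $S(\lambda)M=0$ for every $\lambda\in\Lambda$. The zeros of $\chi$ are simple and $\chi(\infty)=1$, so $SM/\chi\in\RH$. Consequently,
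\[
SMg=(SM/\chi)(\chi g)\in\ell_2 .
\]

\emph{Step 3: The nonlinear term is absorbed.}
By \eqref{eq:loop}, $e=SMg+SM\bm\Delta(w-\epsilon Ke)$. Applying \eqref{eq:gain} to $\bm\Delta$, we obtain for every $T$
\begin{align*}
\|e\|_T\leq{}&\|SMg\|_{\ell_2}+\gamma\|M\|\,(\delta\|w\|_{\ell_2}+\sigma)\\
&+\epsilon\gamma\delta\kappa\|M\|\,\|e\|_T .
\end{align*}
The inequality $\epsilon\gamma\delta\kappa\|M\|<1$ is the same as $\epsilon\|M\|(\rho+\delta\kappa)<c$, which holds by \eqref{eq:eps}. Thus $\|e\|_T$ is bounded independently of $T$, and $e\in\ell_2$. It follows that $u=w-\epsilon Ke$ and $\bm\Delta u$ lie in $\ell_2$, so $y=Gu+f+\bm\Delta u\in\mathcal Y$. Undoing the scaling gives \eqref{eq:claim} and completes the induction.

Finally, by Lemma~\ref{lem:graph} the rows of $L$ span the orthogonal complement of $\mathbf 1$. Each difference $y_i-y_k$ is therefore a linear combination of $e_1,\dots,e_n$, and so it lies in $\ell_2$.
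\end{proof}

\end{document}
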